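# Characterization of the Spectral Barron Space by Approximation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions can be approximated at a given algebraic rate by shallow networks with a trigonometric activation function, with no restriction on the frequencies or the weights. In every dimension, the interior rate of approximation is characterized by the sparsity of the windowed Fourier series of the target. This gives an exact converse to the theorem of Maurey, Jones and Barron: locally, the spectral Barron space consists of the functions whose approximation errors $E_n$ satisfy $\sum n^{-1/2}E_n<\infty$. When complex frequencies are allowed, we characterize all approximation spaces up to the boundary on every convex polytope, and there the variation space and the approximation space coincide globally.

## 1 Introduction

Let $\mathbb D$ be a bounded subset of a complex Hilbert space. The variation norm $\|f\|_{\mathbb D}$ is the smallest $t\ge0$ such that $f$ is a limit of finite sums $\sum a_jh_j$ with $h_j\in\mathbb D$ and $\sum|a_j|\le t$. The variation space $\mathcal K(\mathbb D)$ is the set on which this norm is finite. Its importance comes from Maurey's theorem [4, 11, 15], by which each of its elements can be approximated by $n$ dictionary elements with error $O(n^{-1/2})$. We ask whether, conversely, the rate of approximation determines the variation space.

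Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$, $\langle\xi\rangle=1+|\xi|$ and $\hat F(\xi)=\int Fe_{-\xi}$. On a bounded domain $\Omega\subset\mathbb R^d$, consider the spectral dictionary $\mathbb F_s=\{\langle\xi\rangle^{-s}e_\xi:\xi\in\mathbb R^d\}\subset L^2(\Omega)$, where $s\geq0$. Siegel and Xu [18, Theorem 4] identified its variation norm with the spectral Barron norm:
$$
\|f\|_{\mathbb F_s,\Omega}=\inf\Big\{\int_{\mathbb R^d}\langle\xi\rangle^s|\hat F(\xi)|\,d\xi:\ F\in L^1(\mathbb R^d),\ F|_\Omega=f\Big\}.\tag{1}
$$
They also noted a converse to Maurey's theorem [18, Proposition 2]. It assumes that the weights of the approximants are bounded in $\ell^1$, and it makes no use of the rate.

We impose no such bound. The networks of width $n$ are
$$
\Sigma_n=\Big\{\sum_{j=1}^na_je_{\xi_j}:\ a_j\in\mathbb C,\ \xi_j\in\mathbb R^d\Big\},\qquad \Sigma_0=\{0\}.
$$
For real targets, using these is equivalent to using cosine networks, up to a factor of two in the width. Given a norm $X$, let $E_n(f)_X$ be the distance from $f$ to $\Sigma_n$. The approximation spaces are defined by
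$$
\|f\|_{\mathcal A^\alpha_q(X)}=\big\|\big((n+1)^{\alpha-1/q}E_n(f)_X\big)_{n\ge0}\big\|_{\ell^q},\qquad \alpha>0,\quad 0<q\le\infty.\tag{2}
$$
Thus $q=\infty$ corresponds to the rate $O(n^{-\alpha})$. We write $\widetilde\Sigma_n$, $\widetilde E_n$ and $\widetilde{\mathcal A}^\alpha_q$ when the frequencies range over $\mathbb C^d$.

For an orthonormal basis these spaces are classical, going back to Stechkin [7, 20]. For redundant dictionaries, inverse theorems usually require incoherence [10], or parameters which are fixed and well separated, as in recent work on ReLU$^k$ networks [12]. The problem of characterizing the approximation spaces of shallow networks with free parameters is emphasized in [8]. For $\Sigma_n$ the difficulty is that frequencies may cluster while the weights blow up. For instance, the closure of $\Sigma_n$ contains every ridge polynomial of degree less than $n$.

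Our first contribution is to show that the spectral Barron space is an approximation space. For $\Omega'\Subset\Omega$ and every $s\ge0$ we prove that
$$
\|f\|_{\mathbb F_s,\Omega'}\ \lesssim\ \sum_{n\ge0}\frac{E_n(f)_{H^s(\Omega)}}{\sqrt{n+1}}\ \lesssim\ \|f\|_{\mathbb F_s,\Omega}.\tag{3}
$$
One may take $\Omega'=\Omega$ when $f$ has compact support, but not in general. The left inequality is one case of a characterization of all the spaces (2). For example, a compactly supported $f$ has $E_n(f)_{L^2}=O(n^{-\alpha})$ if and only if its $n$-th largest Fourier coefficient is $O(n^{-\alpha-1/2})$.

Behind this is a structural fact. In the interior of $\Omega$, every network $f_n$ of width $n$ is within $\varepsilon\|f_n\|_{L^2(\Omega)}$ of a Fourier series with $O(n\log^d(2/\varepsilon))$ terms. Consequently, thresholding a windowed Fourier series matches the best network, at the cost of a logarithmic factor in the width.

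Our second contribution is a characterization up to the boundary. Let $P$ be a convex polytope and $\mathbb E=\{e_\zeta/\|e_\zeta\|_{L^2(P)}:\zeta\in\mathbb C^d\}$. We describe every space $\widetilde{\mathcal A}^\alpha_q(L^2(P))$ by the coefficients in one fixed frame, and deduce that
$$
\|f\|_{\mathbb E}\eqsim\sum_{n\ge0}\frac{\widetilde E_n(f)_{L^2(P)}}{\sqrt{n+1}}.\tag{4}
$$

The proofs start from Kronecker's observation that the Hankel kernel $f_n(x+y)$ has rank at most $n$. Hankel operators underlie the inverse theory of rational approximation in one variable [14], and (4) is a multivariate counterpart of Pekarskii's theorem in the Hardy space $H^2$ [13]. The device of comparing a sparse submatrix with its diagonal comes from the work of Peller and Semmes on Schatten classes [14, 17]. Schatten class Hankel operators and the associated Besov spaces were studied on an interval by Rochberg [16], and on convex sets by Bampouras and Perfekt [2, 3]. In one dimension, Hankel operators are also used to construct exponential sums [1, 5], and clusters of frequencies are replaced by modulated polynomials, at a cost polynomial in $n$, in [6]. The interior direct estimates below are standard [9, 19]. We know of no earlier characterization of (2) for $d\ge2$, and of no earlier identification of $\mathcal K(\mathbb F_s)$ with an approximation space for free frequencies.

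Section 2 contains two general lemmas. Section 3 compares networks with sparse Fourier series. In Section 4 we characterize the approximation spaces in the interior and prove (3). Section 5 treats polytopes, and Section 6 lists what remains open.

## 2 Basic Properties of the Approximation Spaces

Throughout, $1/\tau=\alpha+1/2$. Implied constants may depend on the dimension, the domains, the fixed cutoff functions and the exponents, but never on $f$, $n$ or the integer $L$ used below.

Definition (2) makes sense in any normed space $X$ with symmetric subsets $\{0\}=X_0\subset X_1\subset\cdots$ such that $X_n+X_m\subset X_{n+m}$. By monotonicity of $E_n$,
$$
\|f\|_{\mathcal A^\alpha_q}\eqsim\|f\|_X+\|(2^{j\alpha}E_{2^j}(f))_{j\ge0}\|_{\ell^q}.
$$
For a countable family $c$ of numbers, let $c_1^*\ge c_2^*\ge\cdots$ be the rearrangement of its moduli. Its $\ell^2$ distance to the $n$-sparse families is $\sigma_n(c)=(\sum_{j>n}(c_j^*)^2)^{1/2}$. We use Stechkin's theorem in the form [7, Theorem 4]:
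$$
\big\|\big((n+1)^{\alpha-1/q}\sigma_n(c)\big)_{n\ge0}\big\|_{\ell^q}\eqsim\|c\|_{\ell^{\tau,q}}:=\big\|(n^{1/\tau-1/q}c_n^*)_{n\ge1}\big\|_{\ell^q}.\tag{5}
$$
For $\alpha=1/2$ and $q=1$ the right side is the $\ell^1$ norm.

**Lemma 1.** *Let $(X,X_n)$ and $(Y,Y_n)$ be as above and let $T:X\to Y$ be bounded and linear. Suppose there are positive integers $K,\gamma$ such that, for every $M$,*
$$
\operatorname{dist}(Tf,Y_{KnL^\gamma})\le C_ML^{-M}\|f\|_X\qquad\text{for all } n,L\in\mathbb N,\ f\in X_n.
$$
*Then $T:\mathcal A^\alpha_q(X)\to\mathcal A^\alpha_q(Y)$ is bounded for all $\alpha$ and $q$.*

*Proof.* Let $f\neq0$. Choose $f_j\in X_{2^j}$ with $\|f-f_j\|\le\epsilon_j:=E_{2^j}(f)+2^{-2\alpha j}\|f\|$, and put $f_{-1}=0$, $\epsilon_{-1}=2\|f\|$. Then $f_j-f_{j-1}\in X_{2^{j+1}}$ has norm at most $2\epsilon_{j-1}$.

For $0\le j\le J$, apply the hypothesis to this difference with $L_j=\lceil2^{(J-j)/(2\gamma)}\rceil$. Since $\sum_{j\le J}K2^{j+1}L_j^\gamma\le C2^J$ for a fixed integer $C$, we get
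$$
E_{C2^J}(Tf)\lesssim\epsilon_J+\sum_{j=0}^J2^{-(J-j)M/(2\gamma)}\epsilon_{j-1}.
$$
Take $M>2\gamma\alpha$ and multiply by $2^{J\alpha}$. The right side is then bounded by the convolution of $(2^{j\alpha}\epsilon_j)$ with a geometrically decaying sequence. Such a convolution is bounded on every $\ell^q$. ∎

The second lemma is a case of the Eckart–Young theorem.

**Lemma 2.** *Let $(H_{ab})$ be a square matrix of rank at most $n$ on a countable index set. Then*
$$
\sigma_n\big((H_{aa})_a\big)^2\le\sum_{a\ne b}|H_{ab}|^2.
$$

*Proof.* By exhaustion we may assume that the index set is finite. Let $D$ be the diagonal part of $H$ and $\Pi$ the orthogonal projection onto the range of $H$. In the Frobenius norm,
$$
\|D-H\|^2\ge\|(I-\Pi)D\|^2=\sum_a(1-\Pi_{aa})|H_{aa}|^2.
$$
Since $0\le\Pi_{aa}\le1$ and $\sum_a\Pi_{aa}\le n$, the last sum is at least $\sigma_n((H_{aa})_a)^2$. ∎

## 3 Properties of $\Sigma_n$ and Relationship with Sparse Fourier Series

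In this section and the next we assume that $\overline\Omega\subset Q:=(-\frac12,\frac12)^d$. This can be arranged by a dilation, which changes all norms only by constants. The space $H^s(\Omega)$ consists of restrictions, with norm $\inf_{F|_\Omega=f}\|\langle\cdot\rangle^s\hat F\|_{L^2}$.

For $F\in L^2$ supported in $Q$ and $c\in\ell^2(\mathbb Z^d)$, define
$$
c(F)=\big(\langle m\rangle^s\hat F(m)\big)_{m\in\mathbb Z^d},\qquad Sc=\sum_{m\in\mathbb Z^d}c_m\langle m\rangle^{-s}e_m.
$$
Then $Sc(F)=F$ on $Q$.

**Lemma 3.** *For $\phi\in C_c^\infty(Q)$ put $[\phi]=\sup_\xi\langle\xi\rangle^{s+d+1}|\hat\phi(\xi)|$. For $p=1,2$ we have*
$$
\|c(\phi F)\|_{\ell^p}\lesssim[\phi]\,\|\langle\cdot\rangle^s\hat F\|_{L^p},
$$
*with a constant independent of $\phi$. Moreover $\|Sc\|_{H^s(\Omega)}\lesssim\|c\|_{\ell^2}$.*

*Proof.* Since $\langle m\rangle\le\langle m-\xi\rangle\langle\xi\rangle$,
$$
|c(\phi F)_m|\le[\phi]\int\langle m-\xi\rangle^{-d-1}\langle\xi\rangle^s|\hat F(\xi)|\,d\xi.
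$$
The kernel has bounded sums in $m$ and bounded integrals in $\xi$, so Schur's test gives the first claim. For the second, take $\phi=1$ on $\Omega$ and apply the same test to $\widehat{\phi Sc}(\xi)=\sum_mc_m\langle m\rangle^{-s}\hat\phi(\xi-m)$. ∎

The operator $S$ maps $n$-sparse sequences into $\Sigma_n$. Hence (5) gives the direct estimate
$$
\|Sc\|_{\mathcal A^\alpha_q(H^s(\Omega))}\lesssim\|c\|_{\ell^{\tau,q}}.\tag{6}
$$
The following proposition is the key to its converse.

**Proposition 1.** *Let $g,h$ be bounded compactly supported functions with $\operatorname{supp}g+\operatorname{supp}h\subset\Omega$. Put $\chi=g*h$ and $\chi_k=g*(he_k)$. For every $f\in\widetilde\Sigma_n$ and $L\in\mathbb N$,*
$$
\sigma_{nL^d}\big(c(\chi f)\big)^2\le\sum_{k\in L\mathbb Z^d\setminus\{0\}}\|c(\chi_kf)\|_{\ell^2}^2.\tag{7}
$$
*If $g$ and $h$ are smooth, then for every $M$,*
$$
\sigma_{nL^d}\big(c(\chi f)\big)\le C_ML^{-M}\|f\|_{H^s(\Omega)}.\tag{8}
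$$

*Proof.* For $a,b\in\mathbb Z^d$ let
$$
H_{ab}=\langle a\rangle^s\iint f(x+y)\,g(x)h(y)\,e_{-a}(x)e_{-b}(y)\,dx\,dy.
$$
Each exponential in $f$ contributes a matrix of rank at most one, so $H$ has rank at most $n$. The substitution $z=x+y$ gives
$$
H_{ab}=\langle a\rangle^s\int f(z)e_{-a}(z)\int g(z-y)h(y)e_{a-b}(y)\,dy\,dz=c(\chi_{a-b}f)_a.
$$
In particular the diagonal of $H$ is $c(\chi f)$. Apply Lemma 2 to the principal submatrix indexed by each of the $L^d$ cosets of $L\mathbb Z^d$, and add the results. This proves (7).

Next, $\hat\chi_k(\xi)=\hat g(\xi)\hat h(\xi-k)$ and $\langle k\rangle\le\langle\xi\rangle\langle\xi-k\rangle$. For smooth $g,h$ it follows that $[\chi_k]\le C_M\langle k\rangle^{-M}$ for all $M$. As $\chi_k$ is supported in $\Omega$, Lemma 3 gives $\|c(\chi_kf)\|_{\ell^2}\lesssim\langle k\rangle^{-M}\|f\|_{H^s(\Omega)}$. Summing over $k$ with $M>d/2$ proves (8). ∎

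By adapting the window to the accuracy, we obtain an explicit comparison between thresholding and the best network.

**Theorem 1.** *Suppose that $\overline{\Omega'}+[-4r,4r]^d\subset\Omega$ and $0<\varepsilon<1$. Put $M=\lceil\log_2(6\sqrt d/\varepsilon)\rceil$ and $L=\lceil M/r\rceil$. There is a window $0\le\chi\le1$, supported in $\Omega$, with the following property. For every $f\in L^2(\Omega)$ and every $n$, the sum $T$ of the $nL^d$ largest terms of the Fourier series of $\chi f$ on $Q$ satisfies*
$$
\|f-T\|_{L^2(\Omega')}\le\widetilde E_n(f)_{L^2(\Omega)}+\varepsilon\|f\|_{L^2(\Omega)}.
$$

Note that the leading constant is one, and that the weights of $T$ have $\ell^2$ norm at most $\|f\|_{L^2(\Omega)}$.

*Proof.* We take $s=0$. Let $h_1$ be the $M$-fold convolution of the uniform probability density on $[-r/M,r/M]$. Put
$$
h(x)=\prod_ih_1(x_i),\qquad U=\Omega'+[-2r,2r]^d,\qquad g=1_U*h.
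$$
Then $\chi=g*h$ takes values in $[0,1]$ and equals one on $\Omega'$. Also $\|\chi_k\|_\infty\le\prod_i\|\phi_{k_i}\|_{L^1}$, where $\phi_l=h_1*(h_1e_l)$.

We have $\|\phi_0\|_{L^1}=1$, $\|h_1\|_{L^2}^2\le M/(2r)$ and $|\hat h_1(\xi)|\le(M/(2\pi r|\xi|))^M$. The function $\phi_l$ is supported in $[-2r,2r]$, and one of $|\xi|$, $|\xi-l|$ is always at least $|l|/2$. So for $l\neq0$,
$$
\|\phi_l\|_{L^1}^2\le4r\int|\hat h_1(\xi)\hat h_1(\xi-l)|^2d\xi\le4M\Big(\frac M{\pi r|l|}\Big)^{2M}.
$$
The sum over $l\in L\mathbb Z\setminus\{0\}$ is at most $14M\pi^{-2M}\le14\cdot4^{-M}\le\varepsilon^2/(2d)$. Therefore
$$
\sum_{k\in L\mathbb Z^d\setminus\{0\}}\|\chi_k\|_\infty^2\le\Big(1+\frac{\varepsilon^2}{2d}\Big)^d-1\le\varepsilon^2.
$$
By (7) and Parseval's identity, $\sigma_{nL^d}(c(\chi f_n))\le\varepsilon\|f_n\|_{L^2(\Omega)}$ for every $f_n\in\widetilde\Sigma_n$.

Now let $f_n$ be the orthogonal projection of $f$ onto the span of any $n$ exponentials. Then $\|f_n\|\le\|f\|$, so
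$$
\|f-T\|_{L^2(\Omega')}\le\sigma_{nL^d}(c(\chi f))\le\|f-f_n\|_{L^2(\Omega)}+\varepsilon\|f\|_{L^2(\Omega)}.
$$
Taking the infimum over the exponentials completes the proof. ∎

## 4 Characterization of $\mathcal A^\alpha_q$ and $\mathcal K(\mathbb F_s)$

**Theorem 2.** *Let $s\ge0$, $\alpha>0$, $0<q\le\infty$ and $\chi\in C_c^\infty(\Omega)$. For all $f\in H^s(\Omega)$,*
$$
\|\chi f\|_{\mathcal A^\alpha_q(H^s(\Omega))}\lesssim\|c(\chi f)\|_{\ell^{\tau,q}}\lesssim\|f\|_{\widetilde{\mathcal A}^\alpha_q(H^s(\Omega))}\le\|f\|_{\mathcal A^\alpha_q(H^s(\Omega))}.
$$
*In particular, $f\in\mathcal A^\alpha_q(H^s(\Omega'))$ for all $\Omega'\Subset\Omega$ if and only if $c(\chi f)\in\ell^{\tau,q}$ for all $\chi\in C_c^\infty(\Omega)$. If $f$ has compact support in $\Omega$, then $f\in\mathcal A^\alpha_q(H^s(\Omega))$ if and only if $c(f)\in\ell^{\tau,q}$.*

*Proof.* The first inequality is (6), and the last is trivial. For the second, choose smooth $g,h$ as in Proposition 1 such that $\chi'=g*h$ equals one on $\operatorname{supp}\chi$. It suffices to take for $h$ a narrow mollifier and for $g$ a cutoff equal to one near $\operatorname{supp}\chi$.

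By Lemma 3 and (8), the map $f\mapsto c(\chi'f)$ satisfies the hypotheses of Lemma 1. Together with (5), this proves the inequality for $\chi'$. Since $\chi f=\chi\cdot\chi'f$,
$$
|c(\chi f)_m|\le\sum_{k\in\mathbb Z^d}\langle k\rangle^s|\hat\chi(k)|\,|c(\chi'f)_{m-k}|.
$$
Convolution with a rapidly decaying sequence is bounded on every $\ell^p$, $p>0$, and hence on $\ell^{\tau,q}$ by interpolation. This proves the inequality for $\chi$.

For the final statements, take $\chi=1$ on $\Omega'$ or on $\operatorname{supp}f$. For the forward implication in the local statement, apply the inequalities on a subdomain containing $\operatorname{supp}\chi$. ∎

We can now prove the converse to Maurey's theorem.

**Theorem 3.** *Let $s\ge0$ and $\Omega'\Subset\Omega$. Then (3) holds. Consequently,*
$$
\|f\|_{\mathbb F_s,\Omega'}\eqsim\inf_{f_e|_{\Omega'}=f}\ \sum_{n\ge0}\frac{E_n(f_e)_{H^s(\Omega)}}{\sqrt{n+1}},\tag{9}
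$$
*where the infimum is over extensions $f_e\in H^s(\Omega)$. For $f$ supported in a fixed compact subset of $\Omega$, we have $\|f\|_{\mathbb F_s,\Omega}\eqsim\|f\|_{\mathcal A^{1/2}_1(H^s(\Omega))}$.*

*Proof.* The sum in (3) is the quasi-norm of $\mathcal A^{1/2}_1(H^s(\Omega))$. Take $\chi\in C_c^\infty(\Omega)$ equal to one on $\Omega'$. The series $Sc(\chi f)$ is an expansion in elements of $\mathbb F_s$, so Theorem 2 gives
$$
\|f\|_{\mathbb F_s,\Omega'}\le\|\chi f\|_{\mathbb F_s,\Omega}\le\|c(\chi f)\|_{\ell^1}\lesssim\|f\|_{\mathcal A^{1/2}_1(H^s(\Omega))}.
$$
If $f$ has compact support, we can arrange that $\chi f=f$.

Conversely, let $F$ be an extension as in (1), and let $\phi\in C_c^\infty(Q)$ equal one on $\Omega$. Then $f=Sc(\phi F)$ on $\Omega$. By (6) and Lemma 3,
$$
\|f\|_{\mathcal A^{1/2}_1(H^s(\Omega))}\lesssim\|c(\phi F)\|_{\ell^1}\lesssim\int\langle\xi\rangle^s|\hat F(\xi)|\,d\xi.
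$$
This proves (3). By (1), every element of $\mathcal K(\mathbb F_s)$ on $\Omega'$ extends to $\Omega$ with at most twice the norm, and (9) follows. ∎

The passage to a subdomain cannot be avoided. On $(0,1)$, polynomials of degree less than $n$ are limits of elements of $\Sigma_n$, as one sees by taking divided differences in $\xi$. Müntz's distance formula therefore gives
$$
E_n(x^{-1/8})_{L^2(0,1)}\le\frac2{\sqrt3}\prod_{j=0}^{n-1}\frac{j+1/8}{j+7/8}\eqsim n^{-3/4}.
$$
So $x^{-1/8}$ belongs to $\mathcal A^{1/2}_1(L^2(0,1))$. It is unbounded, and hence not in $\mathcal K(\mathbb F_0)$.

We record two consequences. The first is that interior rates faster than $n^{-1/2}$ do not depend on the $L^p$ norm used.

**Corollary 1.** *Let $s=0$, $2\le p<\infty$ and $\alpha>1/2$. Then Theorem 2 holds with $L^p$ in place of $H^s$.*

*Proof.* The inverse inequality follows from $L^p(\Omega)\subset L^2(\Omega)$. For the direct one we use Maurey's theorem in $L^p$ [15]: a sum $\sum b_jh_j$ with $\|h_j\|_{L^p}\le1$ is within $C_pn^{-1/2}\sum|b_j|$ of a combination of $n$ of the $h_j$. Keeping the $2^J$ largest terms of $Sc$ and applying this to the remainder gives
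$$
2^{J\alpha}E_{2^{J+1}}(Sc)_{L^p}\lesssim\sum_{j\ge J}2^{-(j-J)(\alpha-1/2)}\,2^{j/\tau}c^*_{2^j}.
$$
Now take $\ell^q$ norms in $J$, and note that $\|Sc\|_{L^p}\le\|c\|_{\ell^1}\lesssim\|c\|_{\ell^{\tau,q}}$. ∎

The second is that the rates of [19], which were shown there to be essentially optimal for bounded weights, cannot be improved by unbounded ones.

**Corollary 2.** *For $0\le s\le t$ and $n\geq1$,*
$$
\sup_{\|f\|_{\mathbb F_t,\Omega}\le1}E_n(f)_{H^s(\Omega)}\gtrsim n^{-\frac12-\frac{t-s}d}.
$$

*Proof.* Take a smooth $\chi=g*h$ as in Proposition 1 with $\hat\chi(0)=1$. Fix $R\in\mathbb N$ such that $\sum_{k\in R\mathbb Z^d\setminus\{0\}}|\hat\chi(k)|\le1/2$. For $N\ge 2R$ let
$$
\Lambda=\{m\in R\mathbb Z^d:N\le|m|\le2N\},\qquad f=\sum_{m\in\Lambda}e_m.
$$
Then $|\Lambda|\eqsim N^d$, $\|f\|_{\mathbb F_t,\Omega}\lesssim N^{t+d}$, $\|f\|_{H^s(\Omega)}\lesssim N^{s+d/2}$, and $|c(\chi f)_m|\ge N^s/2$ on $\Lambda$. If $|\Lambda|\ge2nL^d$, then Lemma 3 and (8), applied to near-best approximations of $f$, give
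$$
N^{s+d/2}\lesssim\sigma_{nL^d}(c(\chi f))\lesssim E_n(f)_{H^s(\Omega)}+L^{-1}N^{s+d/2}.
$$
Fix $L$ large enough to absorb the last term, take $N\eqsim n^{1/d}$, and normalize $f$. ∎

The constants above depend on $d$. If the network is controlled on a sufficiently large set, the rank argument also gives a Bernstein inequality with an absolute constant. Here we drop the normalization $\overline\Omega\subset Q$.

**Proposition 2.** *Let $\Omega,B\subset\mathbb R^d$ be bounded domains and $A=\Omega-B$. Let $\mu$ be the distribution of $x+y$, where $x$ and $y$ are independent and uniform on $A$ and $B$. For every $f\in\widetilde\Sigma_n$,*
$$
\|f\|_{\mathbb F_0,\Omega}\le\big(n|A|/|B|\big)^{1/2}\|f\|_{L^2(\mu)}.
$$
*In particular, if $\Omega=-\Omega$ is convex, then $\|f\|_{\mathbb F_0,\Omega}\le\sqrt{en}\,\|f\|_{L^\infty((2d+1)\Omega)}$.*

*Proof.* Write the singular value decomposition $f(x+y)=\sum_{j\le n}s_ju_j(x)v_j(y)$ on $A\times B$, and extend $u_j,v_j$ by zero. Then $\sum s_j^2=|A||B|\,\|f\|_{L^2(\mu)}^2$. The function $\chi=|B|^{-1}1_A*1_B$ equals one on $\Omega$, and $\widehat{\chi f}=|B|^{-1}\sum_js_j\hat u_j\hat v_j$. By (1), Plancherel's theorem and the Cauchy–Schwarz inequality,
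$$
\|f\|_{\mathbb F_0,\Omega}\le|B|^{-1}\sum_js_j\le|B|^{-1}\Big(n\sum_js_j^2\Big)^{1/2}.
$$
For the last claim take $B=d\,\Omega$, so that $|A|/|B|=(1+1/d)^d\le e$. ∎

## 5 Characterization of $\mathcal K(\mathbb E)$ on Polytopes

Let $P\subset\mathbb R^d$ be an open bounded convex polytope. We now replace the single Fourier series by local Fourier series on boxes which shrink towards the faces of $P$. The resulting coefficients $\mathbf c(f)$ are defined in (10) below and do not depend on $\alpha$ or $q$.

**Theorem 4.** *For all $\alpha>0$, $0<q\le\infty$ and $f\in L^2(P)$,*
$$
\|f\|_{\widetilde{\mathcal A}^\alpha_q(L^2(P))}\eqsim\|\mathbf c(f)\|_{\ell^{\tau,q}}.
$$
*Moreover $\|f\|_{\mathbb E}\eqsim\|\mathbf c(f)\|_{\ell^1}$. Hence (4) holds, and every $f\in\widetilde\Sigma_n$ satisfies $\|f\|_{\mathbb E}\lesssim\sqrt n\,\|f\|_{L^2(P)}$.*

We begin with a geometric lemma. A *chart* is an invertible affine map $u:\mathbb R^d\to\mathbb R^d$ with $u(P)\subset(0,\infty)^d$.

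**Lemma 4.** *There are finitely many charts and a number $0<\kappa\le1/2$ such that, for each $z\in P$, one of the charts satisfies*
$$
\{x:\ |u_i(x)-u_i(z)|\le\kappa u_i(z),\ 1\le i\le d\}\subset P.
$$

*Proof.* Write $P=\bigcap_G\{\ell_G>0\}$, where $G$ runs over the facets and $\ell_G$ is an affine function vanishing on $G$. Consider a flag of faces $G_0\subset\cdots\subset G_d=\overline P$ with $\dim G_i=i$, and let $v_i$ be the barycenter of $G_i$. The simplices $\operatorname{conv}(v_0,\dots,v_d)$ cover $\overline P$ as the flag varies, so it suffices to treat one of them. Let $z=\sum t_jv_j\in P$ be a convex combination, and put $s_i=t_i+\cdots+t_d$.

For a facet $G$, let $i(G)$ be the least $i$ with $G_i\not\subset G$. Then $\ell_G(v_j)$ is zero for $j<i(G)$ and positive otherwise. Hence $\ell_G(z)\eqsim s_{i(G)}$.

Each proper face is the intersection of the facets containing it. So for $1\le i\le d$ we can choose a facet $G$ with $i(G)=i$, and we set $u_i=\ell_G$. We have $u(v_0)=0$, and the matrix $(u_i(v_j))_{i,j\geq1}$ is triangular with positive diagonal. Thus $u$ is a chart.

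Now let $G$ be any facet with $i=i(G)\ge1$. Then $\ell_G$ vanishes on the affine hull of $v_0,\dots,v_{i-1}$, which is $\{u_i=\cdots=u_d=0\}$. So $\ell_G$ is a linear combination of $u_i,\dots,u_d$, and on the box in the statement
$$
|\ell_G(x)-\ell_G(z)|\lesssim\kappa\sum_{j\ge i}u_j(z)\lesssim\kappa s_i\lesssim\kappa\,\ell_G(z).
$$
If $i(G)=0$, the same final bound holds because $\ell_G(z)\eqsim1$. For small $\kappa$, all the $\ell_G$ are therefore positive on the box. ∎

Put $\delta=\kappa/2$ and $\lambda=1+\delta/4$. For a pair $\nu=(u,j)$, where $u$ is one of these charts and $j\in\mathbb Z^d$, define
$$
\Phi_\nu(y)=u^{-1}\big(\lambda^{j_1}(1+\delta y_1),\dots,\lambda^{j_d}(1+\delta y_d)\big),\qquad R_\nu=\Phi_\nu(Q).
$$
We keep only those $\nu$ for which $\Phi_\nu(2Q)\subset P$. The boxes $R_\nu$ have bounded overlap. The smaller boxes $\Phi_\nu([-\frac14,\frac14]^d)$ still cover $P$: given $z$, take the chart from Lemma 4 and choose $j$ with $\lambda^{j_i}\le u_i(z)<\lambda^{j_i+1}$.

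Fix a nonnegative $g\in C_c^\infty(Q)$ which is positive on $[-\frac14,\frac14]^d$. The function $\chi(y)=2^d(g*g)(2y)$ has the same properties. We set
$$
\mathbf c(f)_{\nu,m}=|R_\nu|^{1/2}\int_Q\chi(y)f(\Phi_\nu y)e_{-m}(y)\,dy,\qquad m\in\mathbb Z^d.\tag{10}
$$
With $\chi_\nu=\chi\circ\Phi_\nu^{-1}$ we have $\sum_\nu\chi_\nu^2\eqsim1$ on $P$. Parseval's identity gives $\|\mathbf c(f)\|_{\ell^2}\eqsim\|f\|_{L^2(P)}$.

**Proposition 3.** *Let $K$ be the number of charts. For all $M$, all $L\in\mathbb N$ and all $f\in\widetilde\Sigma_n$,*
$$
\sigma_{KnL^{2d}}(\mathbf c(f))\le C_ML^{-M}\|f\|_{L^2(P)}.
$$

*Proof.* Consider the matrix
$$
H_{(\nu,a),(\nu',b)}=|R_\nu|^{1/4}|R_{\nu'}|^{1/4}\iint f\Big(\frac{\Phi_\nu x+\Phi_{\nu'}y}2\Big)g(x)g(y)e_{-a/2}(x)e_{-b/2}(y)\,dx\,dy.
$$
It has rank at most $n$, and its diagonal is $\mathbf c(f)$. Divide the indices $((u,j),a)$ into $KL^{2d}$ classes according to the chart $u$ and the residues of $j$ and $a$ modulo $L$. By Lemma 2, it suffices to bound the sum of the squared off-diagonal entries whose two indices lie in the same class.

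First let $\nu=\nu'$ and $a-b=k\in L\mathbb Z^d\setminus\{0\}$. Substituting $z=(x+y)/2$ shows that the entry is given by (10) with $m=a$ and with $\chi$ replaced by $z\mapsto2^d(g*(ge_{k/2}))(2z)$. This function is supported in $Q$, and as in Proposition 1 its supremum is $O(|k|^{-M})$. For $M>d/2$, Parseval's identity bounds the total contribution of these entries by a constant times
$$
\sum_{k\in L\mathbb Z^d\setminus\{0\}}|k|^{-2M}\sum_\nu\int_{R_\nu}|f|^2\lesssim L^{-2M}\|f\|_{L^2(P)}^2.
$$

Next let $\nu=(u,j)$ and $\nu'=(u,j')$ with $j\ne j'$. Parseval's identity on $2Q\times2Q$ gives
$$
\sum_{a,b}|H_{(\nu,a),(\nu',b)}|^2\lesssim|R_\nu|^{1/2}|R_{\nu'}|^{1/2}\iint_{Q\times Q}\Big|f\Big(\frac{\Phi_\nu x+\Phi_{\nu'}y}2\Big)\Big|^2dx\,dy.\tag{11}
$$
Put $l_i=\max(j_i,j_i')$. Since $P$ is convex, the midpoint in (11) lies in
$$
B_l=\{z\in P:\ \lambda^{l_i}/4\le u_i(z)\le2\lambda^{l_i},\ 1\le i\le d\}.
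$$
When $(x,y)$ is uniform on $Q\times Q$, the chart coordinates of this midpoint are independent, and the $i$-th has density at most $2\delta^{-1}\lambda^{-l_i}$. Since $|R_\nu|\eqsim\prod_i\lambda^{j_i}$, the right side of (11) is at most a constant times
$$
\prod_i\lambda^{(j_i+j_i')/2-l_i}\int_{B_l}|f|^2=\lambda^{-|j-j'|_1/2}\int_{B_l}|f|^2.
$$
The pair $(j,j')$ is determined by $l$ and $j-j'$, and the sets $B_l$ have bounded overlap. Summing over the charts, over $l$ and over $j-j'\in L\mathbb Z^d\setminus\{0\}$ gives $O(\lambda^{-L/2})\|f\|_{L^2(P)}^2$, which completes the proof. ∎

For the direct estimate we need a synthesis operator. Put $\eta_\nu=\chi_\nu/\sum_{\nu'}\chi_{\nu'}^2$, extended by zero outside $R_\nu$, and
$$
\mathbf Sc=\sum_\nu\eta_\nu T_\nu,\qquad T_\nu=|R_\nu|^{-1/2}\sum_mc_{\nu,m}\,e_m\circ\Phi_\nu^{-1}.
$$
By bounded overlap, $\mathbf S:\ell^2\to L^2(P)$ is bounded. Also $\mathbf S\mathbf c(f)=\sum_\nu\eta_\nu\chi_\nu f=f$.

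The functions $\eta_\nu\circ\Phi_\nu$ are bounded in every $C^M$, uniformly in $\nu$. To see this, it suffices to bound the linear part of $\Phi_{\nu'}^{-1}\circ\Phi_\nu$ whenever there is a point $z\in R_\nu\cap R_{\nu'}$. Write $\nu'=(u',j')$, and let $v$ be the image of a point of $Q$ under the linear part of $\Phi_\nu$. Then $z\pm v\in\Phi_\nu(2Q)\subset P$. Since $u_i'>0$ on $P$, we get $|u_i'(z+v)-u_i'(z)|\le u_i'(z)\lesssim\lambda^{j_i'}$, which is the required bound.

**Proposition 4.** *For all $M$, all $L\in\mathbb N$ and all $n$-sparse $c$,*
$$
\widetilde E_{n(L+1)^d}(\mathbf Sc)_{L^2(P)}\le C_ML^{-M}\|c\|_{\ell^2}.
$$

*Proof.* Fix $\nu=(u,j)$ and use the coordinates $w_i=\lambda^{-j_i}u_i$, which are positive on $P$. In these coordinates $\eta_\nu$ is uniformly smooth and supported in $[1-\delta/2,1+\delta/2]^d$. With $t_i=e^{-w_i}$ we can therefore write
$$
\eta_\nu=\psi_\nu(t)\prod_it_i(1-t_i),
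$$
where the $\psi_\nu$ are uniformly bounded in $C^M([0,1]^d)$.

By Jackson's theorem, $\psi_\nu$ is uniformly within $O(L^{-M})$ of a polynomial of degree less than $L$ in each variable. Substituting this polynomial for $\psi_\nu$ gives a function $p_\nu\in\widetilde\Sigma_{(L+1)^d}$ such that
$$
|\eta_\nu-p_\nu|\lesssim L^{-M}\rho_\nu\quad\text{on }P,\qquad\rho_\nu=\prod_iw_ie^{-w_i}.
$$

Summing over the scales $j$ gives $\sum_\nu\rho_\nu\lesssim1$ on $P$. The function $T_\nu$ is periodic with period cell $R_\nu$, and the suprema of $\rho_\nu1_P$ over the translates of this cell have a uniformly bounded sum. Hence $\int_P\rho_\nu|T_\nu|^2\lesssim\sum_m|c_{\nu,m}|^2$. By the Cauchy–Schwarz inequality,
$$
\Big\|\mathbf Sc-\sum_\nu p_\nu T_\nu\Big\|_{L^2(P)}^2\lesssim L^{-2M}\sum_\nu\int_P\rho_\nu|T_\nu|^2\lesssim L^{-2M}\|c\|_{\ell^2}^2.
$$
Finally, $\sum_\nu p_\nu T_\nu$ is a sum of at most $n(L+1)^d$ exponentials. ∎

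*Proof of Theorem 4.* By Propositions 3 and 4, Lemma 1 applies to both $\mathbf c$ and $\mathbf S$. Since $\mathbf S\mathbf c(f)=f$, the first equivalence follows from (5).

Every element of $\mathbb E$ has quasi-norm one in $\widetilde{\mathcal A}^{1/2}_1$, so its coefficients are uniformly bounded in $\ell^1$. The triangle inequality and Fatou's lemma give $\|\mathbf c(f)\|_{\ell^1}\lesssim\|f\|_{\mathbb E}$.

For the reverse inequality, it suffices to bound the variation norm of the atoms $|R_\nu|^{-1/2}\eta_\nu\,(e_m\circ\Phi_\nu^{-1})$ uniformly. In the coordinates $w$ used above, write $\eta_\nu=e^{-\sum w_i}\theta_\nu(w)$. The $\theta_\nu$ are uniformly smooth with a common compact support, so $\|\hat\theta_\nu\|_{L^1}\lesssim1$. Fourier inversion expresses the atom as an integral, against $\hat\theta_\nu$, of exponentials with modulus $|R_\nu|^{-1/2}e^{-\sum w_i}$. These have uniformly bounded $L^2(P)$ norms, because $P\subset\{w_i>0\text{ for all }i\}$. Hence the atom has variation norm $O(1)$.

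This proves $\|f\|_{\mathbb E}\eqsim\|\mathbf c(f)\|_{\ell^1}$, and with it (4). If $f\in\widetilde\Sigma_n$, only the first $n$ terms in (4) can be nonzero, and their sum is at most $2\sqrt n\,\|f\|_{L^2(P)}$. ∎

## 6 Conclusion

For networks with a trigonometric activation function, the spectral Barron condition is locally equivalent to approximation at Maurey's rate in the summable sense (3). All other algebraic rates are governed in the same way by the sparsity of a Fourier series, so large weights and clustered frequencies never improve them in the interior.

Two questions at the boundary remain open. For real frequencies, Theorem 4 gives a necessary condition on a polytope, but we have no matching sufficient condition. For complex frequencies, we do not know whether (4) holds on a ball.
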